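\documentclass{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\bop{\noindent {\bf Proof.}$\;$ }
\def\eop{\hfill $\Box$ \vspace{0.4cm}}
\def\eps{\varepsilon}
\def\bR{{\mathbb R}}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cJ{{\mathcal J}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cX{{\mathcal X}}
\def\gf{\gamma^{\rm fix}}
\def\gv{\gamma^{\rm var}}

\begin{document}
\title{Radial networks and the number of hidden-unit types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kainen and Vogt assigned a cost to integral formulas with several types of
hidden unit and suggested that additional types may lower it. The possible
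saving is estimated from both sides for radial units in $L^q(\bR^d)$,
$d\ge2$, $1<q<\infty$, with profiles chosen freely to suit the target.
If the width is fixed, $m+1$ types represent functions that no $m$ types can.
For $q\le2$, compactly supported examples of H\"older--Zygmund smoothness $s$
exist exactly when $s\le d(1-1/q)$. Below this threshold there are examples
whose cost of approximation with $m$ types has the worst order that their
smoothness permits. If the width is variable, the largest factor saved by $M$
types over one lies between $M^{1/q}$ and $2M^{1/q}$.
\end{abstract}

\section{Introduction}

A network with one hidden layer is usually built from one type of unit. An
activation function or a radial profile is selected, and the units differ only
in their parameters. In the corresponding integral formula, the type is a
bounded map $\Phi$ from a parameter space $(Y,\mu)$ to a function space $\cX$,
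and the network is the Bochner integral of $w\Phi$ for a weight $w$.

Kainen and Vogt \cite{kv} bounded the variational norm of such an integral by
$\|w\|_1$. In section 8 of their chapter they used tensor products to pass to
formulas
\begin{equation}
f=\sum_{i=1}^m \cB\!-\!\!\int_Y w_i(y)\Phi_i(y)\,d\mu(y),
\qquad\mbox{with cost}\quad \sum_{i=1}^m\|w_i\|_1\|\Phi_i\|_\infty ,
\label{eq:formula}
\end{equation}
and suggested that several types may be cheaper than one. They gave no
example or estimate of the saving.

If the types are prescribed, a unit of a second type is obviously cheap once
that type is available. The real question arises when the types are optimized
too. We therefore fix a class of types, allow $m$ of them to be chosen with
full knowledge of $f$, and ask what is lost by keeping $m$ small. For
perceptrons with unrestricted biases on a bounded domain, nothing is lost.
For radial units in $L^q(\bR^d)$, with $d\ge2$ and $1<q<\infty$, the answer
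depends on whether the width is a parameter.

Our main result, Theorem \ref{th:main}, concerns fixed width and $1<q\le2$.
Let $1/p+1/q=1$. One type represents every compactly supported function of
smoothness $s>d/p$. For $s\le d/p$ and each $m$, however, some compactly
supported function of smoothness $s$ is a sum of $m+1$ radial units and has
infinite cost with $m$ types. If $s<d/p$, approximating it within $\eps$ with
$m$ types has cost of exact order
$$\eps^{\,1-d/(ps)},$$
and no compactly supported function of that smoothness has a higher order.
Thus, when one type is missing, the remaining $m$ may do no better than a
single type does on an arbitrary target.

A width parameter changes this completely. For $1<q<\infty$, the largest factor
saved by $M$ types over one is then $M^{1/q}$, up to a factor of $2$.
Infinitely many types with costs $a_n$ can always be merged into one precisely
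when $\sum a_n^{q/(q+1)}<\infty$.

The representation of smooth functions by translates of a Bessel potential goes
back to Girosi and Anzellotti \cite{ga}; see also \cite{kks}. The upper bounds
in the Main Theorem are of this standard kind. Lower bounds on variational
norms have been obtained by duality and counting \cite{ksh} and by
probabilistic methods \cite{ks}. For ReLU units there are sharp results on
entropy \cite{sx} and on smoothness \cite{lw}. In all this work the family of
units is fixed before the target. Maiorov \cite{ma} allowed arbitrary radial
profiles, but a separate one for each unit, and counted units. We know of no
earlier estimate comparing the costs for different numbers of optimized types.
The device of storing many activation functions in one is due to Maiorov and
Pinkus \cite{mp}. We use it directly for perceptrons, and in the frequency
domain for radial units of variable width.

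The difficulty in the lower bound is that the profiles are arbitrary, so the
candidate networks cannot simply be counted. But on a sphere about the origin
in frequency space a radial profile is a constant. There the transform of a
network with $m$ types lies in a space of dimension at most $m$ that depends
only on the weights. We count these spaces instead.

Section 2 defines the costs and relates them to variational norms. Sections 3
and 4 supply an entropy estimate and a random construction, from which the Main
Theorem follows in section 5. Section 6 separates $m$ from $m+1$ types for
$q\ge2$. The upper bound for variable width is in section 7, and section 8
gives the matching example. Some remaining questions are listed in section 9.
An appendix states the classical theorems that are used.

\section{Costs and variational norms}

Functions and measures are real, apart from Fourier transforms. We write
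$\|\nu\|$ for the total variation of a finite signed Borel measure, $|A|$ for
Lebesgue measure, $\chi_A$ for a characteristic function, and $p$ for the
exponent conjugate to $q$. The letters $C,c$ denote positive constants that may
change from line to line. They never depend on the running parameters
$n,N,\eps$.

Let $\cT$ be a linear subspace of $L^\infty(Y,\mu;\cX)$, whose members we call
{\it types}. For $1\le m\le\infty$, let $\gamma_m(f)$ be the infimum of the costs
of all formulas (\ref{eq:formula}) with $w_i\in L^1(Y,\mu)$ and $\Phi_i\in\cT$.
It is $\infty$ if there is no such formula. Clearly
$$\gamma_1(f)\ge\gamma_2(f)\ge\cdots\ge\gamma_\infty(f)\ge\|f\|_\cX .$$
The cost of approximation is
$$\gamma_m(f;\eps):=\inf\{\gamma_m(g):\|f-g\|_\cX\le\eps\}.$$
Here the types may depend on $\eps$ as well as on $f$.

Now let $\cX=L^q(\bR^d)$, $1\le q<\infty$, and put
$$\pi(y,t)\psi(x):=t^{-d/q}\,\psi\big((x-y)/t\big),\qquad y\in\bR^d,\ t>0.$$
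This is a strongly continuous representation, by isometries, of the group
$\bR^d\times(0,\infty)$ with product $(y,t)(y',t')=(y+ty',tt')$.
A {\it profile} is a radial function $\psi\in L^q(\bR^d)$. It determines
a type of {\it variable width}, $(y,t)\mapsto\pi(y,t)\psi$, and a type of
{\it fixed width}, $y\mapsto\psi(\cdot-y)$. In each case $Y$ is a group, $\mu$
is Lebesgue measure, and the type has norm $\|\psi\|_q$. The resulting costs
are denoted $\gv_m$ and $\gf_m$. The normalized Gaussians of
\cite[section 6]{kv}, for instance, belong to one type of variable width.

For a finite measure $\nu$ on $Y$, let $\pi(\nu)\psi$ be the Bochner integral of
$\pi(\cdot)\psi$ against $\nu$. Then $\pi(\nu*\nu')=\pi(\nu)\pi(\nu')$, and for
fixed width $\pi(\nu)\psi=\nu*\psi$. As in \cite{kv}, $\|\cdot\|_{G,\cX}$ is
the Minkowski functional of the closed convex hull of $\pm G$, and $\cX_G$ is
the set where it is finite.

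\begin{lemma}
For either class of radial types the following hold.

(i) $\gamma_m(f)$ is the infimum of $\sum_i\|\nu_i\|\,\|\psi_i\|_q$ over all
representations $f=\sum_{i=1}^m\pi(\nu_i)\psi_i$ by finite measures $\nu_i$ and
profiles $\psi_i$.

(ii) If $q>1$ and $m<\infty$, then $\gamma_m(f)=\inf_G\|f\|_{G,\cX}$, where $G$
runs over the sets $\bigcup_{i=1}^m\pi(Y)\psi_i$ with profiles $\psi_i$ of norm
one.
\label{lm:meas}
\end{lemma}

\bop (i) The absolutely continuous measures on $Y$ that are invariant under
orthogonal transformations of $y$ form a Banach algebra under convolution. It
acts on the profiles through $\pi$. Invariant probability densities
concentrating at the identity form an approximate identity, for the algebra and
for this action. By Theorem \ref{th:cohen}, $\psi_i=\pi(u_i)\psi_i'$ with $u_i$
in the algebra, $\|u_i\|\le1$, and $\|\psi_i'\|_q\le(1+\eps)\|\psi_i\|_q$.
Then $\pi(\nu_i)\psi_i=\pi(\nu_i*u_i)\psi_i'$, and $\nu_i*u_i$ has a density of
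$L^1$-norm at most $\|\nu_i\|$. The reverse inequality is trivial.

(ii) For $g\in L^p$, the function $\langle\pi(\cdot)\psi_i,g\rangle$ is
continuous and vanishes at infinity on $Y$. By density it suffices to check
this for bounded, compactly supported $\psi_i$ and $g$. The function is then
$O(\min(t^{d/p},t^{-d/q}))$, and it is zero for $|y|>C(1+t)$. Hence the set
$$\Big\{\sum_i\pi(\nu_i)\psi_i:\ \sum_i\|\nu_i\|\le1\Big\}$$
is weakly compact. It is convex and contains $\pm G$. A functional bounded by
$1$ in absolute value on $G$ has the same bound on this set. By the
Hahn--Banach theorem, the set is the closed convex hull of $\pm G$.
Now apply (i). \eop

In particular $\gv_m\le\gf_m$, and our lower bounds apply to finite networks
and to variational norms. We next dispose of two cases in which additional types
are useless.

\begin{proposition}
One has $\gamma_1=\gamma_\infty$ in each of the following cases.

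(i) $\cX=L^1(\bR^d)$, with either class of radial types.

(ii) $\cX=L^q(\Omega)$ with $\Omega\subset\bR^d$ bounded and measurable,
$1\le q<\infty$, and $Y=S^{d-1}\times\bR$ with its usual measure. The types are
the essentially bounded maps $\Phi_\sigma(e,b)(x)=\sigma(e\cdot x+b)$, where
$\sigma$ is a Borel function.
\end{proposition}

\bop (i) Apply Theorem \ref{th:cohen} to the algebra of radial $L^1$ functions
acting on $L^1$. It gives $f=\psi*w$ with $\psi$ radial, $\|\psi\|_1\le1$ and
$\|w\|_1\le\|f\|_1+\eps$. So $\gamma_1(f)=\|f\|_1$.

(ii) We follow the idea of \cite{mp}. Let $|x|\le R$ on $\Omega$, and take a
formula with weights $w_i$ and activations $\sigma_i$, normalized by
$\|\Phi_{\sigma_i}\|_\infty=1$. Splitting the weights into countably many pieces
and translating the activations, we may assume that each $w_i$ vanishes unless
$0\le b<1$. This leaves the cost unchanged. Set $\sigma_i=0$ outside $[-R,R+1]$,
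which does not affect the integrals. With $L=4R+2$, put
$$\sigma(u)=\sum_i\sigma_i(u-iL),\qquad w(e,b)=\sum_iw_i(e,b-iL).$$
On $\Omega$ each unit involves at most one $\sigma_i$, so
$\|\Phi_\sigma\|_\infty\le1$. The integral of $w\Phi_\sigma$ is $f$, and
$\|w\|_1=\sum_i\|w_i\|_1$. \eop

\section{Spherical means}

From now on $d\ge2$. We use the Fourier transform
$\hat h(\xi)=\int h(x)e^{-ix\cdot\xi}dx$. For radial $h$, we write $\hat h(u)$
for its value on the sphere $|\xi|=u$. Let $d\theta$ be the invariant probability
measure on $S^{d-1}$, and let
$$\cJ(u):=\int e^{iu\theta_1}\,d\theta .$$
This entire function is a normalized Bessel function. For $u\ge1/2$, its
classical asymptotic expansion (see \cite[section 1.2]{so}) gives
\begin{equation}
\cJ(u)={\rm Re}\big(e^{iu}H(u)\big),\qquad
|H^{(k)}(u)|\le C_k\,u^{-(d-1)/2-k}\quad(k\ge0),
\label{eq:J}
\end{equation}
where $H(u)=u^{-(d-1)/2}(h_0+O(1/u))$ for a complex constant $h_0\ne0$.

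If $h$ is a finite measure, or $h\in L^q$ with $1<q\le2$, define
$$Rh(u):=\int\hat h(u\theta)\,d\theta .$$
This function is real and is defined for a.e.\ $u>0$. For a measure it equals
$\int\cJ(u|y|)\,dh(y)$. Let $\cK_q$ be the set of restrictions to $[1,2]$ of the
functions $Rh$ with $\|h\|_q\le1$. For $q=1$ we admit all measures of norm at
most one.

The next lemma reduces to an entropy bound for diagonal operators, due to Carl
\cite{ca}; compare the estimates for radial Besov spaces in \cite{klss}.
We include a direct proof.

\begin{lemma}
Let $1\le q\le2$. For every positive integer $n$ there is a set
$\cN_{q,n}\subset L^2[1,2]$ with at most $e^{Cn}$ elements such that each member
of $\cK_q$ is within distance $Cn^{-d(1/q-1/2)}$ of $\cN_{q,n}$.
\label{lm:ent}
\end{lemma}

\bop Fix a smooth cutoff $\chi$, supported in $[1/2,3]$ and equal to $1$ on
$[1,2]$. Let $x_1,x_2,\dots$ be the coefficients of $\chi\,Rh$ in the real
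trigonometric orthonormal basis of $L^2[0,2\pi]$, listed by increasing
frequency. By Cauchy--Schwarz on the sphere and Plancherel's theorem,
\begin{equation}
\sum_kx_k^2\le C\|h\|_2^2 .
\label{eq:two}
\end{equation}
This settles $q=2$, with $\cN_{2,n}=\{0\}$.

If $h$ is a unit mass at distance $\rho$ from the origin, then $d+1$
integrations by parts give
$$|x_k|\le C(1+\rho)^{-(d-1)/2}\big(1+|k/2-\rho|\big)^{-d-1}.$$
Here we use (\ref{eq:J}) for $\rho\ge1$ and the smoothness of $\cJ$ for
$\rho\le1$. Since $k\le2(1+\rho)(1+|k/2-\rho|)$, it follows that
\begin{equation}
\sum_kk^{(d-1)/2}|x_k|\le C\|h\|
\label{eq:one}
\end{equation}
for unit masses, and by integration for all finite measures.

Give the integer $k$ the mass $k^{d-1}$. By (\ref{eq:two}) and (\ref{eq:one}),
the map $h\mapsto(k^{-(d-1)/2}x_k)$ is then bounded from $L^2$ to $\ell^2$ and
from $L^1$ to $\ell^1$. For $1\le q<2$, the Riesz--Thorin theorem yields
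$$\sum_kk^\alpha|x_k|^q\le C\|h\|_q^q,\qquad \alpha:=(d-1)(1-q/2)>0.$$
It therefore suffices to approximate in $\ell^2$, with counting measure, the
sequences satisfying $\sum k^\alpha|x_k|^q\le1$.

Let $\delta=n^{-(\alpha+1)/q}$, and round each $x_k$ toward zero to an integer
multiple $l_k\delta$. The squared error is at most
$$n\delta^2+\delta^{2-q}\sum_{k>n}|x_k|^q
\le n\delta^2+\delta^{2-q}n^{-\alpha}=2n\delta^2=2n^{-2d(1/q-1/2)}.$$
The integers $l_k$ satisfy $\sum(k/n)^\alpha|l_k|\le\sum(k/n)^\alpha|l_k|^q\le n$.
The number of such integer sequences is at most
$$e^n\prod_{k\ge1}\sum_{l\in{\mathbb Z}}e^{-(k/n)^\alpha|l|}
\le\exp\Big(n+n\int_0^\infty\log\coth(u^\alpha/2)\,du\Big),$$
and the integral is finite. \eop

\section{Random radial functions}

In this section $1<q\le2$, $s>0$ and $2\le M\le\infty$. The letter $N$ runs over
$1,2,4,\dots$. Fix distinct points $y_j$, $0\le j<M$, in the unit ball, and a
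smooth nonzero function $\zeta\ge0$ supported in $[0,1/2]$. For integers
$N\le l<2N$ put $\zeta_{N,l}(x)=\zeta(N|x|-l)$. For each $N$ these functions
have disjoint supports in $1\le|x|\le2$, and $\|\zeta_{N,l}\|_2\le CN^{-1/2}$.
With independent uniform signs $\omega_{j,N,l}=\pm1$, define
\begin{equation}
F_j=2^{-j}\sum_NN^{-s}\sum_{l=N}^{2N-1}\omega_{j,N,l}\,\zeta_{N,l},
\qquad f=\sum_{0\le j<M}F_j(\cdot-y_j).
\label{eq:f}
\end{equation}
The series converge uniformly, and $f$ is supported in $|x|\le3$.

Fix a positive integer $m<M$. We examine a function $h$ near frequency $N$
through the function $T_Nh:[1,2]\to\bR^{m+1}$ with components
$$(T_Nh)_j(u):=N^{d/2}\int\hat h(Nu\theta)\,e^{iNu\theta\cdot y_j}\,d\theta,
\qquad0\le j\le m.$$
The integral is $R$ applied to $x\mapsto N^{-d}h(y_j+x/N)$, a function of
$L^q$-norm $N^{-d/p}\|h\|_q$. Hence
\begin{equation}
(T_Nh)_j\in N^{d(1/q-1/2)}\,\|h\|_q\,\cK_q .
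\label{eq:Tq}
\end{equation}
The case $q=2$ shows that the maps $T_N$ are uniformly bounded from $L^2(\bR^d)$
to $L^2([1,2];\bR^{m+1})$. For a profile $\psi$ and a finite measure $\nu$,
\begin{equation}
\big(T_N(\nu*\psi)\big)_j(u)=N^{d/2}\hat\psi(Nu)\int\cJ(Nu|y-y_j|)\,d\nu(y).
\label{eq:Trad}
\end{equation}
As a function of $u$, the last integral belongs to $\cK_1$ when $\|\nu\|\le1$.

\begin{lemma}
There are $c_0,c_1>0$ such that, for all sufficiently large $N$, every
measurable field of unit vectors $v:[1,2]\to\bR^{m+1}$ and every
$z\in L^2([1,2];\bR^{m+1})$,
$$\bP\Big(\int_1^2\big|v\cdot(N^sT_Nf-z)\big|\,du\le c_0\Big)\le Ce^{-c_1N}.$$
\label{lm:small}
\end{lemma}

\bop By polar coordinates and (\ref{eq:J}), uniformly for $1\le u\le2$ and
$N\le l<2N$,
\begin{eqnarray*}
\hat\zeta_{N,l}(Nu)&=&C N^{-d}\int\zeta(t)\,\cJ(u(t+l))\,(t+l)^{d-1}dt\\
&=&N^{-d}\,l^{(d-1)/2}\Big({\rm Re}\big(e^{iul}B(u)\big)+O(1/N)\Big),
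\end{eqnarray*}
where $B(u)=Ch_0u^{-(d-1)/2}\int\zeta(t)e^{iut}dt$. Since $0\le ut\le1$ on the
support of $\zeta$, the function $|B|$ is bounded away from zero. Since $2u$
stays away from the multiples of $2\pi$,
$$\sum_l\big({\rm Re}(e^{iul}B(u))\big)^2=N|B(u)|^2/2+O(1).$$
So for large $N$,
\begin{equation}
N^d\sum_l\hat\zeta_{N,l}(Nu)^2\ge c\qquad(1\le u\le2).
\label{eq:var}
\end{equation}

Condition on all signs except the $\omega_{k,N,l}$ with $k\le m$ and the given
$N$. The integral in the statement is a convex function $Z$ of the remaining
signs, regarded as real variables. Changing these variables by a vector $x$
changes $N^sf$ by at most $CN^{-1/2}|x|$ in $L^2$. Thus $Z$ has Lipschitz
constant at most $CN^{-1/2}$.

Let $\Gamma(u)$ be the matrix $\big(\cJ(u|y_j-y_k|)\big)_{0\le j,k\le m}$.
By (\ref{eq:Trad}), the coefficient of $\omega_{k,N,l}$ in
$v(u)\cdot N^sT_Nf(u)$ is
$$2^{-k}N^{d/2}\,\hat\zeta_{N,l}(Nu)\,\big(\Gamma(Nu)v(u)\big)_k .$$
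As $d\ge2$, the matrix $\Gamma(u)$ tends to the identity when $u\to\infty$.
Together with (\ref{eq:var}), this bounds the sum of the squared coefficients
from below, uniformly in $u$, in $v$ and in large $N$.
By Theorem \ref{th:signs}(i), $\bE Z\ge2c_0$ for a constant $c_0>0$ independent
of $v$, $z$ and the conditioning. Theorem \ref{th:signs}(ii) completes the
proof. \eop

\begin{proposition}
There is $\eta>0$ such that, almost surely, the following holds for all
sufficiently large $N$. Whenever $f=h+\sum_{i=1}^m\nu_i*\psi_i$ with $h\in L^q$,
$\|\nu_i\|\le1$ and profiles $\psi_i$, one has
\begin{equation}
\|h\|_q+N^{-d/p}\sum_{i=1}^m\|\hat\psi_i\|_{L^p(|\xi|\ge N)}\ \ge\ \eta N^{-s}.
\label{eq:key}
\end{equation}
\label{pr:key}
\end{proposition}

\bop Let $n=\lceil\kappa N\rceil$. We shall choose $\kappa$ first and $\eta$
afterwards. Consider all pairs $(\tilde A,z)$, where $\tilde A$ is an
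$(m+1)\times m$ matrix with entries in $\cN_{1,n}$ and $z$ is a vector with
$m+1$ entries in $\eta N^{d(1/q-1/2)}\cN_{q,n}$. There are at most
$e^{C(m+1)^2n}$ pairs. Fix $\kappa>0$ so that this number is at most
$e^{c_1N/2}$ for large $N$.

Since $\tilde A(u)$ has only $m$ columns, some unit vector $v_{\tilde A}(u)$ is
orthogonal to all of them. To make the choice measurable, project the coordinate
vectors onto the orthogonal complement of the columns and normalize the first
nonzero projection. By Lemma \ref{lm:small} and the Borel--Cantelli lemma,
almost surely, for all large $N$ and all pairs,
\begin{equation}
\int_1^2\big|v_{\tilde A}\cdot(N^sT_Nf-z)\big|\,du>c_0 .
\label{eq:all}
\end{equation}

Suppose that (\ref{eq:key}) fails for such an $N$. By (\ref{eq:Trad}),
$$T_Nf=T_Nh+A\Psi,\qquad \Psi_i(u)=N^{d/2}\hat\psi_i(Nu),$$
where the $(m+1)\times m$ matrix $A$ has entries in $\cK_1$. By
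Lemma \ref{lm:ent} and (\ref{eq:Tq}), some pair satisfies
$$\|A-\tilde A\|_{L^2[1,2]}\le CN^{-d/2},\qquad
\|N^sT_Nh-z\|_{L^2[1,2]}\le C\eta .$$
Since $p\ge2$, polar coordinates give
$$\|\Psi\|_{L^2[1,2]}\le\sum_i\|\Psi_i\|_{L^p[1,2]}
\le CN^{d/2-d/p}\sum_i\|\hat\psi_i\|_{L^p(|\xi|\ge N)}\le C\eta N^{d/2-s}.$$
Now $v_{\tilde A}\cdot A\Psi=v_{\tilde A}\cdot(A-\tilde A)\Psi$. By
Cauchy--Schwarz, the integral in (\ref{eq:all}) is at most $C'\eta$, where $C'$
does not depend on $\eta$, $N$, the signs or the decomposition of $f$. The
choice $\eta=c_0/C'$ gives a contradiction. \eop

\section{Main theorem}

For $s>0$, let $\cC^s_c$ be the class of compactly supported continuous functions
on $\bR^d$ whose differences of order $k=\lfloor s\rfloor+1$ satisfy
$\|\Delta_y^kf\|_\infty\le C|y|^s$ for all $y\in\bR^d$. This is the compactly
supported H\"older--Zygmund class. It agrees with the usual H\"older class when
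$s$ is not an integer. The Bessel potential $\beta_r$ is defined by
$\hat\beta_r(\xi)=(1+|\xi|^2)^{-r/2}$.

\begin{theorem}
Let $d\ge2$, $1<q\le2$, $1/p+1/q=1$, $\cX=L^q(\bR^d)$ and $s>0$.

(i) If $s>d/p$, then $\gf_1(f)<\infty$ for every $f\in\cC^s_c$. Any one of the
profiles $\beta_r$ with $d/p<r<s$ serves for all such $f$.

(ii) If $s<d/p$, then every $f\in\cC^s_c$ satisfies
$$\gf_1(f;\eps)=O\big(\eps^{\,1-d/(ps)}\big)\qquad(\eps\to0).$$

(iii) If $s\le d/p$ and $2\le M\le\infty$, there is a function $f\in\cC^s_c$
which is a sum of $M$ translated profiles and satisfies
$$\gf_M(f)<\infty,\qquad\gf_m(f)=\infty\quad\mbox{for all }m<M.$$
In particular, $f\notin\cX_G$ whenever $G$ consists of the translates of fewer
than $M$ profiles.

(iv) If $s<d/p$, the function in (iii) can be chosen so that, for each $m<M$,
there is $c>0$ with
$$\gf_m(f;\eps)\ge c\,\eps^{\,1-d/(ps)}\qquad\mbox{for all small }\eps>0.$$
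\label{th:main}
\end{theorem}

\bop We use the kernels $\phi_N$ and $\varphi_N$ of Theorem \ref{th:lp}. For
$f\in\cC^s_c$ and $r>0$ put $w_N=(I-\Delta)^{r/2}(\varphi_N*f)$. That theorem
gives
$$\|w_N\|_1\le CN^{r-s},\qquad\|\varphi_N*\beta_r\|_q\le CN^{d/p-r}.$$

(i) If $d/p<r<s$, both bounds are summable over $N$. So $\beta_r\in L^q$,
$w=\sum w_N\in L^1$, and $f=w*\beta_r$.

(ii) Take $s<r<d/p$. Then
$$\phi_N*f=\Big(\sum_{N'\le N}w_{N'}\Big)*(\phi_{2N}*\beta_r).$$
This formula has one type and cost at most $CN^{r-s}N^{d/p-r}=CN^{d/p-s}$.
Since $\|f-\phi_N*f\|_q\le CN^{-s}$, we may take $N$ of order $\eps^{-1/s}$.

(iii) Take $f$ from (\ref{eq:f}), with signs for which the conclusion of
Proposition \ref{pr:key} holds for every $m<M$. The part of $f$ with index $N$
is $O(N^{-s})$, and its derivatives of order $k$ are $O(N^{k-s})$. For
$k=\lfloor s\rfloor+1$ it follows that
$$\|\Delta_y^kf\|_\infty\le C\sum_NN^{-s}\min\big(1,(N|y|)^k\big)\le C|y|^s,$$
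so $f\in\cC^s_c$. By Lemma \ref{lm:meas}(i),
$\gf_M(f)\le\sum_j\|F_j\|_q<\infty$.

Suppose that $\gf_m(f)<\infty$ for some $m<M$. After rescaling,
$f=\sum_{i=1}^m\nu_i*\psi_i$ with $\|\nu_i\|\le1$. By (\ref{eq:key}) with $h=0$,
$$\sum_i\|\hat\psi_i\|_{L^p(|\xi|\ge N)}\ge\eta N^{d/p-s}\ge\eta$$
for all large $N$. But $\hat\psi_i\in L^p$ by the Hausdorff--Young inequality,
and $p<\infty$, so the left side tends to zero. Hence $\gf_m(f)=\infty$. The
assertion about $\cX_G$ follows from Lemma \ref{lm:meas}(ii).

(iv) Let $g=\sum_{i=1}^m\nu_i*\psi_i$ with $\|\nu_i\|=1$ and $\|f-g\|_q\le\eps$.
Take the largest $N$ with $\eta N^{-s}\ge2\eps$. For small $\eps$ it has order
$\eps^{-1/s}$, and (\ref{eq:key}) applies with $h=f-g$. By the
Hausdorff--Young inequality,
$$\sum_i\|\psi_i\|_q\ge cN^{d/p-s}\ge c\,\eps^{\,1-d/(ps)}.$$
The left side is the cost of the given formula for $g$. \eop

Part (iv) has a direct meaning for finite networks. For $M=m+1$, the target is
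computed exactly by $m+1$ units. If a network of $n$ translates of $m$
normalized profiles approximates it within $\eps$, and its output weights are
at most $W$ in absolute value, then $nW\ge c\,\eps^{1-d/(ps)}$.

\section{An example for larger exponents}

For $q>2$ the transform of a profile need not be a function, and the preceding
proof does not apply. An algebraic argument still separates $m$ from $m+1$
types.

\begin{proposition}
Let $d\ge2$, $2\le q<\infty$ and $1\le m<\infty$. There is $f\in L^q(\bR^d)$
with $\gf_{m+1}(f)<\infty$ and $\gf_m(f)=\infty$.
\label{pr:alg}
\end{proposition}

\bop Choose disjoint Borel sets $E_0,\dots,E_m\subset(0,\infty)$, each of which
meets every subinterval in positive measure. They can be built by placing
pairwise disjoint Cantor sets of positive measure, $m+1$ at a time, in the
intervals with rational endpoints. Define profiles $F_k\in L^2\cap L^\infty$ by
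$\hat F_k(u)=e^{-u}\chi_{E_k}(u)$. For distinct points $y_0,\dots,y_m$, let
$f=\sum_kF_k(\cdot-y_k)$. Then $\gf_{m+1}(f)<\infty$.

Suppose that $f=\sum_{i=1}^m\nu_i*\psi_i$. Let $g_j$ be the average of
$f(\cdot+y_j)$ over the orthogonal group. Then $g_j\in L^2$, and
$$g_j=\sum_{i=1}^m\nu_{ji}*\psi_i,\qquad
\hat g_j(u)=\sum_{k=0}^m\cJ(u|y_j-y_k|)\,\hat F_k(u),$$
where the $\nu_{ji}$ are radial finite measures.

Radial finite measures form a commutative ring with identity. Hence there are
such measures $\lambda_0,\dots,\lambda_m$, not all zero, with
$\sum_j\lambda_j*\nu_{ji}=0$ for each $i$. This is clear if the matrix
$(\nu_{ji})$ is zero. Otherwise take a largest square submatrix with nonzero
determinant and adjoin one more row. Use the signed maximal minors of the result
as the $\lambda_j$ for these rows, and put $\lambda_j=0$ for the other rows.
Each required sum is then a determinant with a repeated column, or a larger
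minor, and so is zero.

It follows that $\sum_j\lambda_j*g_j=0$. Taking transforms in $L^2$,
$$\sum_k\hat F_k(u)\sum_j\hat\lambda_j(u)\,\cJ(u|y_j-y_k|)=0
\qquad\mbox{for a.e. }u>0.$$
The $k$th inner sum is continuous and vanishes a.e.\ on $E_k$, so it vanishes
identically. The determinant of $\big(\cJ(u|y_j-y_k|)\big)$ is entire and tends
to $1$ as $u\to+\infty$, so its zeros are isolated. Thus every $\hat\lambda_j$
is zero, a contradiction. \eop

All derivatives of this $f$ are bounded and square integrable. So for $q=2$ the
hypothesis of compact support in Theorem \ref{th:main}(i) cannot simply be
omitted.

\section{Radial units of variable width}

In this section and the next, $1<q<\infty$. Dilation lets us store several
profiles in disjoint frequency bands of one profile. Integration over the
centers then acts as a filter which recovers any one of them.

\begin{lemma}
Let $\psi_1,\psi_2,\dots$ be profiles with $\sum\|\psi_n\|_q^q<\infty$, and let
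$\eps>0$. There are a profile $\psi$ and measures $\lambda_n$ on
$\bR^d\times(0,\infty)$ such that
$$\|\psi\|_q^q\le(1+\eps)\sum_n\|\psi_n\|_q^q,\qquad
\|\lambda_n\|\le2+\eps,\qquad\pi(\lambda_n)\psi=\psi_n .$$
\label{lm:mux}
\end{lemma}

\bop Zero profiles may be discarded. Let $\cS_0$ be the space of radial Schwartz
functions whose transforms have compact support in $\bR^d\setminus\{0\}$.
Assume first that every $\psi_n$ lies in $\cS_0$.

Let $B_\rho$ be the ball of radius $\rho$ about the origin, and define $v$ by
$\hat v=|B_\rho|^{-1}\chi_{B_\rho}*\chi_{B_{\rho+1}}$, as in
\cite[section 2.6]{ru}. Then $\hat v$ has compact support and equals $1$ on
$B_1$. By Cauchy--Schwarz and Plancherel's theorem,
$\|v\|_1\le(1+1/\rho)^{d/2}\le1+\eps/2$ for large $\rho$. Define $k_n$ by
$$\hat k_n(\xi)=\hat v(\xi/L_n)-\hat v(L_n\xi),$$
with $L_n>1$ so large that $\hat k_n=1$ on the support of $\hat\psi_n$. Then
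$\|k_n\|_1\le2+\eps$, and the support $K_n$ of $\hat k_n$ is compact and omits
the origin.

Write $D_t=\pi(0,t)$. For $g,h\in L^q$ one has
$\|g+D_th\|_q^q\to\|g\|_q^q+\|h\|_q^q$ as $t\to\infty$, since the norm of $D_th$
on any fixed ball tends to zero. We can therefore choose $t_1,t_2,\dots$
successively so large that the sets $t_n^{-1}K_n$ are disjoint and
$$\Big\|\sum_{j=l}^nD_{t_j}\psi_j\Big\|_q^q\le(1+\eps)\sum_{j=l}^n\|\psi_j\|_q^q
\qquad(l\le n).$$
The series $\psi=\sum D_{t_n}\psi_n$ converges and has the required norm.
By disjointness of the frequency supports, $k_n*D_{1/t_n}\psi=\psi_n$. So we
take for $\lambda_n$ the product of $k_n(y)\,dy$ and the unit mass at $t=1/t_n$.

For the general case, note that $\cS_0$ is dense in the space of profiles.
Indeed, if $h$ is a radial Schwartz function, then
$(\phi_L-\phi_{1/L})*h\to h$ as $L\to\infty$, because $\|\phi_{1/L}\|_q\to0$
for $q>1$. Here $\phi_L$ is as in Theorem \ref{th:lp}. Given $0<\delta<1$,
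successive approximation gives
$$\psi_n=\sum_{l\ge0}h_{n,l},\qquad h_{n,l}\in\cS_0,\qquad
\|h_{n,l}\|_q\le(1+\delta)\,\delta^{2l}\|\psi_n\|_q .$$
Apply the first case, with $\delta$ in place of $\eps$, to the countable family
$\delta^{-l}h_{n,l}$. It gives $\psi$ and measures $\lambda_{n,l}$. Put
$\lambda_n=\sum_l\delta^l\lambda_{n,l}$. Then $\pi(\lambda_n)\psi=\psi_n$, and
$$\|\lambda_n\|\le\frac{2+\delta}{1-\delta},\qquad
\|\psi\|_q^q\le\frac{(1+\delta)^{q+1}}{1-\delta^q}\sum_n\|\psi_n\|_q^q .$$
It remains to take $\delta$ small. \eop

Put $\tau=q/(q+1)$, so that $1/\tau=1+1/q$. For a summable sequence $a=(a_n)$ of
nonnegative numbers and $1\le m<\infty$, define
$$\Lambda_m(a):=\inf\ \sum_{i=1}^m\Big(\sum_{n\in I_i}a_n^\tau\Big)^{1/\tau}.$$
The infimum is over all partitions of the indices into sets $I_1,\dots,I_m$,
some of which may be empty.

\begin{theorem}
Let $1<q<\infty$. If $f=\sum_nf_n$ in $L^q(\bR^d)$ and $\gv_1(f_n)\le a_n$ for
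all $n$, then $\gv_m(f)\le2\Lambda_m(a)$.
\label{th:up}
\end{theorem}

\bop The sets of a partition can be treated separately. So we may assume that
$m=1$, that all $a_n$ are positive, and that $S=\sum a_n^\tau$ is finite. Since
$\tau+\tau/q=1$, we can write $f_n=\pi(\nu_n)\psi_n$ with
$\|\psi_n\|_q\le a_n^{\tau/q}$ and $\|\nu_n\|\le(1+\eps)a_n^\tau$. With $\psi$ and
$\lambda_n$ from Lemma \ref{lm:mux},
$$f=\pi\Big(\sum_n\nu_n*\lambda_n\Big)\psi .$$
The cost is at most $(2+\eps)(1+\eps)^{1+1/q}S^{1+1/q}$. Apply
Lemma \ref{lm:meas}(i) and let $\eps\to0$. \eop

\section{An example involving thin shells}

We now show that no way of merging types improves on Theorem \ref{th:up} by more
than the factor $2$. For $0<\delta<1$, a {\it $\delta$-shell} is a set
$\{x:(1-\delta)t\le|x-y|\le t\}$, with any center $y$ and radius $t>0$. Put
$$S_\delta(\psi):=\sup\Big\{|A|^{-1/p}\int_A|\psi|:\ A\mbox{ a $\delta$-shell}\Big\}.$$
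This quantity is unchanged when $\psi$ is replaced by $\pi(y,t)\psi$.

\begin{lemma}
Let $d\ge2$ and $\eps>0$. There are $\delta_1>\delta_2>\cdots$ in $(0,1)$ such
that
$$\Big(\sum_nS_{\delta_n}(\psi)^q\Big)^{1/q}\le(1+\eps)\|\psi\|_q
\qquad\mbox{for all }\psi\in L^q(\bR^d).$$
\label{lm:shell}
\end{lemma}

\bop Let $A$ be a $\delta$-shell of radius $t$ and $A'$ a $\delta'$-shell of
radius $t'$. The part of any sphere inside a ball of radius $t$ lies on the
boundary of a convex subset of that ball, so its area is at most
$d|B_1|t^{d-1}$. Also $|A|\ge|B_1|\delta t^d$, and likewise for $A'$. Hence
$$|A\cap A'|\le d|B_1|\,t^{d-1}\delta't'
\le d\,(\delta'/\delta)^{(d-1)/d}\max(|A|,|A'|).$$
Put $\eps_n=2^{-n}\eps$. Choose the $\delta_n$ to decrease so fast that
$d(\delta_n/\delta_{n-1})^{(d-1)/d}\le2^{-n}\eps_n^p$ for $n\ge2$.

Take any $\delta_n$-shells $A_n$. For each pair of them, remove their
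intersection from the one of larger measure, breaking ties arbitrarily. This
leaves disjoint sets $A_n'\subseteq A_n$ with
$$\frac{|A_n\setminus A_n'|}{|A_n|}
\le(n-1)2^{-n}\eps_n^p+\sum_{k>n}2^{-k}\eps_k^p\le\eps_n^p .$$
By H\"older's inequality,
$$|A_n|^{-1/p}\int_{A_n}|\psi|\le\|\psi\chi_{A_n'}\|_q+\eps_n\|\psi\|_q .$$
The $\ell^q$-norm of the right side is at most $(1+\eps)\|\psi\|_q$. Now take
the supremum over the shells. \eop

\begin{theorem}
Let $d\ge2$, $1<q<\infty$ and $0<\eps<1/3$. There are translated profiles
$u_1,u_2,\dots$ of norm one such that, for every summable nonnegative sequence
$a$ and every finite $m$,
$$\gv_m\Big(\sum_na_nu_n\Big)\ge(1-3\eps)\Lambda_m(a).$$
\label{th:low}
\end{theorem}

\bop Keep $\delta_n$ and $\eps_n$ from Lemma \ref{lm:shell}. Since $d\ge2$, there
is $R_n>1$ with the following property: a unit ball whose center is at distance
at least $R_n$ from a point $y$ has at least $\eps_n^{-2q}$ disjoint images under
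rotations about $y$. Choose points $y_n$ so that the balls $B(y_n,R_n)$ are
disjoint. Let $A_n$ be the $\delta_n$-shell of radius one about $y_n$, and put
$$u_n=|A_n|^{-1/q}\chi_{A_n},\qquad g_n=|A_n|^{-1/p}\chi_{A_n}.$$
The function $f=\sum a_nu_n$ satisfies $\langle f,g_n\rangle=a_n$.

Suppose that $f=\sum_{i=1}^m\pi(\nu_i)\psi_i$ with profiles of norm one, and set
$$b_n=\eps_n+\max_iS_{\delta_n}(\psi_i).$$
Every unit $u=\pi(y,t)\psi_i$ satisfies $|\langle u,g_n\rangle|\le b_n$ for all
$n$. For all but at most one $n$, its center $y$ lies outside $B(y_n,R_n)$.
Since $u$ is radial about $y$, for these $n$ we have
$$|\langle u,g_n\rangle|\le\|u\chi_{B(y_n,1)}\|_q\le\eps_n^2\le\eps_nb_n .$$
Therefore $\sum_n|\langle u,g_n\rangle|/b_n\le1+\eps$. Integration against the
measures $|\nu_i|$ gives
$$\sum_na_n/b_n\le(1+\eps)\sum_i\|\nu_i\| .$$

Assign each $n$ to an index $i$ at which the maximum in $b_n$ is attained. This
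defines a partition $I_1,\dots,I_m$, and Lemma \ref{lm:shell} gives
$(\sum_{n\in I_i}b_n^q)^{1/q}\le1+2\eps$. By H\"older's inequality,
$$\Big(\sum_{n\in I_i}a_n^\tau\Big)^{1/\tau}\le(1+2\eps)\sum_{n\in I_i}a_n/b_n .$$
Summing over $i$, we obtain
$\Lambda_m(a)\le(1+\eps)(1+2\eps)\sum_i\|\nu_i\|$, which implies the
assertion. \eop

\begin{corollary}
Let $d\ge2$ and $1<q<\infty$.

(i) For $1\le m\le M<\infty$,
$$\Big(\frac Mm\Big)^{1/q}\ \le\ \sup\frac{\gv_m(f)}{\gv_M(f)}
\ \le\ 2\Big\lceil\frac Mm\Big\rceil^{1/q},$$
where the supremum is over all $f$ with $0<\gv_M(f)<\infty$.

(ii) Let $a$ be a summable nonnegative sequence, and consider the sums
$f=\sum f_n$ with $\gv_1(f_n)\le a_n$. If $\sum a_n^{q/(q+1)}<\infty$, they all
have $\gv_1(f)<\infty$. Otherwise one of them has $\gv_m(f)=\infty$ for every
finite $m$.
\label{co:var}
\end{corollary}

\bop (i) Divide the $M$ terms of a formula for $f$ into $m$ groups of size at
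most $\lceil M/m\rceil$. If $a_n$ are their costs, then
$(\sum_Ia_n^\tau)^{1/\tau}\le(\#I)^{1/q}\sum_Ia_n$ for each group $I$. So
Theorem \ref{th:up} gives the upper bound. For the lower bound, apply
Theorem \ref{th:low} with $a$ consisting of $M$ ones followed by zeros. Then
$\gv_M(f)\le M$, while $\Lambda_m(a)\ge m(M/m)^{1+1/q}$ by convexity.
Let $\eps\to0$.

(ii) For each finite $m$, $\Lambda_m(a)$ is finite exactly when $\sum a_n^\tau$
is. Apply Theorems \ref{th:up} and \ref{th:low}. \eop

\section{Some concluding remarks}

The suggestion in \cite{kv} is thus correct for radial units when $d\ge2$ and
$1<q<\infty$, but the size of the effect depends on the parameters available.
For finite $M$, the function in Theorem \ref{th:main}(iii) cannot be represented
with $M-1$ types of fixed width. By Corollary \ref{co:var}, its cost with a
single type of variable width is at most $2M^{1/q}\gf_M(f)$.

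Three points are not settled here. We have not closed the factor $2$ between
Theorems \ref{th:up} and \ref{th:low}. For fixed width and $q>2$,
Proposition \ref{pr:alg} gives neither a smoothness threshold nor a rate.
Finally, our lower bounds concern cost, with errors measured on all of $\bR^d$.
They do not bound the number of units when the output weights are unrestricted.

\section{Appendix: Some key theorems}

The first result is the Cohen--Hewitt factorization theorem
\cite[Theorem 32.22]{hr}.

\begin{theorem}
Let $\cA$ be a Banach algebra with a left approximate identity of norm at most
one, and let $V$ be a left Banach $\cA$-module. If $v$ lies in the closed span
of $\cA V$ and $\eps>0$, then $v=av'$ for some $a\in\cA$ and $v'\in V$ with
$\|a\|\le1$ and $\|v-v'\|\le\eps$.
\label{th:cohen}
\end{theorem}

Part (i) below is Khintchine's inequality; the constant term is handled by
symmetry and the triangle inequality. Part (ii) is Talagrand's concentration
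inequality \cite{ta}, stated about the mean; see \cite[sections 1.3 and 4.2]{le}.

\begin{theorem}
Let $\omega=(\omega_1,\dots,\omega_K)$ be independent uniform signs. There are
absolute constants $C,c>0$ with the following properties.

(i) For real $x_0,\dots,x_K$,
$\ \bE\,|x_0+\sum_{k\ge1}\omega_kx_k|\ge c\,(\sum_{k\ge1}x_k^2)^{1/2}$.

(ii) If $Z:\bR^K\to\bR$ is convex and $L$-Lipschitz for the Euclidean norm, then
for $t>0$
$$\bP\big(|Z(\omega)-\bE Z(\omega)|\ge t\big)\le Ce^{-ct^2/L^2}.$$
\label{th:signs}
\end{theorem}

The last statement collects standard Littlewood--Paley estimates; see
\cite[section 6.2]{bl}. They apply because compact support gives
$\|\Delta_y^kf\|_a\le C|y|^s$ for $f\in\cC^s_c$ and every $1\le a\le\infty$, so
that $f$ belongs to each Besov space $B^s_{a,\infty}$.

\begin{theorem}
Let $\phi$ be a radial Schwartz function with $\hat\phi=1$ for $|\xi|\le1$ and
$\hat\phi=0$ for $|\xi|\ge2$. Put $\phi_L(x)=L^d\phi(Lx)$, $\varphi_1=\phi$, and
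$\varphi_N=\phi_N-\phi_{N/2}$ for $N=2,4,\dots$. If $f\in\cC^s_c$, $r>0$ and
$1<q<\infty$, then
$$\|f-\phi_N*f\|_q\le CN^{-s},\qquad
\|(I-\Delta)^{r/2}(\varphi_N*f)\|_1\le CN^{r-s},$$
and $\|\varphi_N*\beta_r\|_q\le CN^{d/p-r}$.
\label{th:lp}
\end{theorem}

\begin{thebibliography}{99}

\bibitem{bl} J. Bergh and J. L\"ofstr\"om, {\it Interpolation Spaces: An
Introduction}, Springer, 1976.

\bibitem{ca} B. Carl, Entropy numbers of diagonal operators with an application
to eigenvalue problems, {\it J. Approx. Theory} 32 (1981), 135--150.

\bibitem{ga} F. Girosi and G. Anzellotti, Rates of convergence for radial basis
functions and neural networks, in {\it Artificial Neural Networks for Speech and
Vision}, Chapman \& Hall, 1993, 97--113.

\bibitem{hr} E. Hewitt and K. A. Ross, {\it Abstract Harmonic Analysis II},
Springer, 1970.

\bibitem{kks} P. C. Kainen, V. K\r{u}rkov\'a and M. Sanguineti, Complexity of
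Gaussian-radial-basis networks approximating smooth functions,
{\it J. Complexity} 25 (2009), 63--74.

\bibitem{kv} P. C. Kainen and A. Vogt, Bochner integrals and neural networks, in
{\it Handbook on Neural Information Processing}, Springer, 2013, 183--214;
posted on arXiv in February 2023.

\bibitem{klss} T. K\"uhn, H.-G. Leopold, W. Sickel and L. Skrzypczak, Entropy
numbers of Sobolev embeddings of radial Besov spaces, {\it J. Approx. Theory}
121 (2003), 244--268.

\bibitem{ks} V. K\r{u}rkov\'a and M. Sanguineti, Probabilistic lower bounds for
approximation by shallow perceptron networks, {\it Neural Networks} 91 (2017),
34--41.

\bibitem{ksh} V. K\r{u}rkov\'a, P. Savick\'y and K. Hlav\'a\v{c}kov\'a,
Representations and rates of approximation of real-valued Boolean functions by
neural networks, {\it Neural Networks} 11 (1998), 651--659.

\bibitem{le} M. Ledoux, {\it The Concentration of Measure Phenomenon},
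Amer. Math. Soc., 2001.

\bibitem{lw} Y. Li and Y. Wang, Sharp embeddings between quasi-Banach Besov
spaces and shallow ReLU variation spaces, arXiv:2609.00680, 2026.

\bibitem{ma} V. Maiorov, On best approximation of classes by radial functions,
{\it J. Approx. Theory} 120 (2003), 36--70.

\bibitem{mp} V. Maiorov and A. Pinkus, Lower bounds for approximation by MLP
neural networks, {\it Neurocomputing} 25 (1999), 81--91.

\bibitem{ru} W. Rudin, {\it Fourier Analysis on Groups}, Interscience, 1962.

\bibitem{sx} J. W. Siegel and J. Xu, Sharp bounds on the approximation rates,
metric entropy, and $n$-widths of shallow neural networks,
{\it Found. Comput. Math.} 24 (2024), 481--537.

\bibitem{so} C. D. Sogge, {\it Fourier Integrals in Classical Analysis},
Cambridge University Press, 1993.

\bibitem{ta} M. Talagrand, An isoperimetric theorem on the cube and the
Kintchine--Kahane inequalities, {\it Proc. Amer. Math. Soc.} 104 (1988),
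905--909.

\end{thebibliography}
\end{document}
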